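# Nearly efficient cure regression without a cure threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parametric model for the cure probability under right-censoring, leaving the law of the susceptible subjects unspecified. The available limit theorems assume a cure threshold, which keeps the inverse censoring weights bounded. We remove this assumption. The weights may have infinite variance on an unknown part of the covariate space, and follow-up may even be insufficient there. For every $\epsilon\in(0,1)$ we construct a regular, asymptotically normal estimator whose variance is at most $(1-\epsilon)^{-1}$ times the semiparametric bound, whenever that bound is finite. The latency is subject only to an identification condition and a local integrability condition. The conditions on the censoring estimator are verified for Cox's model on the whole time axis. We also prove that no estimator achieves $\epsilon=0$, and that no rate of convergence can be guaranteed without local integrability.

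**Keywords.** Information bound; Insufficient follow-up; Inverse probability censoring weighting; Mixture cure model.

**MSC subject classification:** 62N01, 62N02, 62G20.

## 1 Introduction

In many time-to-event studies, some subjects are cured and the event never occurs for them. Write $B=1$ for a cured subject and $B=0$ for a susceptible one, and let $T_0\in(0,\infty)$ be the latency time. The lifetime $T$ equals $T_0$ if $B=0$ and $\infty$ otherwise. It is right-censored by a finite time $C$. Given covariates $X\in\mathbb R^d$, a cure regression model specifies $\Pr(B=1\mid X=x)=\pi(x;\theta_0)$. We wish to estimate $\theta_0\in\mathbb R^p$ without modelling the latency.

Burke and Patilea (2021) do so by inserting in the Bernoulli likelihood a surrogate for $B$, built by inverse probability censoring weighting (IPCW). Their main theorem gives an iid representation and a normal limit. It assumes a *cure threshold*, that is, a function $\tau$ with
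$$T_0\le\tau(X)\ \text{ a.s.},\qquad \inf_x\Pr(C\ge\tau(x)\mid X=x)>0,\tag{1}$$
the infimum running over a region specified in advance. Patilea and Van Keilegom (2020) and Musta et al. (2022) use conditions of the same kind. With a constant threshold, cure means survival beyond a fixed time, and efficient estimation is well understood (Robins and Rotnitzky, 1992; Martinussen and Scheike, 2023).

Condition (1) excludes every latency with unbounded support. If censoring does not depend on $X$, Kaplan–Meier theory allows one to replace it by a global moment condition on the weights (Gill, 1983; Stute, 1996; Akritas, 2000). That condition still fails as soon as one subgroup is followed too briefly. Escobar-Bach and Van Keilegom (2023) treat insufficient follow-up, but need an extreme value model for the latency.

We find from the data the covariate values at which the weights have finite variance, and let the parametric model extend the inference to the others. The results are as follows.

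1. Whenever the information matrix $I$ in (4) is nonsingular, our estimator is asymptotically normal with variance at most $(1-\epsilon)^{-1}I^{-1}$ (Theorem 4.3). Condition (1) is replaced by the much weaker Assumption 2.
2. The bound $I^{-1}$ cannot be improved, and no regular estimator exists if $I$ is singular (Theorem 4.4).
3. Neither the loss $\epsilon$ nor the local integrability in Assumption 2 can be removed (Theorem 4.5).

The gain can be large. In an example with exponential latency, exponential censoring and a Gaussian covariate, the estimator of Burke and Patilea attains no polynomial rate, while ours is root-$n$ consistent.

Several ingredients are borrowed. Augmented IPCW equations are due to Robins and Rotnitzky (1992), and inverse variance weighting follows Chamberlain (1987) and Robinson (1987). Discarding poorly observed regions resembles Crump et al. (2009). For the link between infinite variance and irregular estimation, see van der Vaart (1991) and Khan and Tamer (2010). Unattainable information bounds were found in other models by Ritov and Bickel (1990), and topological arguments like ours appear in Le Cam and Schwartz (1960) and Dembo and Peres (1994).

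Section 2 fixes the notation and Section 3 defines the estimator. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $O=(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. As in Burke and Patilea (2021), $B$, $T_0$ and $C$ are independent given $X$. Let
$$G(t\mid x)=\Pr(C\ge t\mid X=x),\qquad S(t\mid x)=1-F(t\mid x)=\Pr(T>t\mid X=x).$$
Atoms are allowed. We write $\pi$ and $\dot\pi$ for $\pi(X;\theta)$ and its gradient in $\theta$, evaluated at $\theta_0$ unless stated otherwise.

The inverse censoring weight satisfies
$$W=\frac{\Delta}{G(Y\mid X)},\qquad E(W\mid T,X)=1\{G(T\mid X)>0\}.\tag{2}$$
Follow-up is *sufficient at $x$* if $G(T_0\mid x)>0$ a.s. given $X=x$. At such $x$, the surrogate $1-W$ of Burke and Patilea has conditional mean $B$. We also use the control variables
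$$D_t=\Pr(C\ge t\mid O)-G(t\mid X)=1\{Y\ge t\}+\Delta1\{Y<t\}\frac{G(t\mid X)}{G(Y\mid X)}-G(t\mid X).\tag{3}$$
Treating the cases $T\ge t$ and $T<t$ separately gives $E(D_t\mid T,X)=0$.

Define
$$m(x)=E\left[\frac{1\{G(T_0\mid x)>0\}}{G(T_0\mid x)}\,\Big|\,X=x\right],\qquad \mathcal R=\{x:m(x)<\infty\},$$
with $0/0=0$. Since $E(W^2\mid X)=(1-\pi)m(X)$, the unknown set $\mathcal R$ is where the weights have finite variance. With $1/0=\infty$ and $1/\infty=0$, put
$$\sigma^2(x)=\pi(x;\theta_0)^2\int_{(0,\infty)}\frac{F(dt\mid x)}{S(t\mid x)S(t-\mid x)G(t\mid x)},\qquad I=E\left[\frac{\dot\pi\dot\pi^\top}{\sigma^2(X)}\right].\tag{4}$$
Here $\sigma^2$ is Greenwood's variance at infinity. We always have $\sigma^2\ge\pi(1-\pi)$ and $\sigma^2\ge\pi^2(1-\pi)m$. Moreover, $\sigma^2\le m$ where follow-up is sufficient, and $\sigma^2=\infty$ elsewhere.

## 3 Estimation and inference

### 3.1 Screened estimating equations

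Fix $\epsilon\in(0,1)$ and a sequence $t_1,t_2,\ldots$ dense in $(0,\infty)$. Fix nested Borel partitions $\mathcal P_k$ of $\mathbb R^d$ into at most $k$ cells, such that for every $x$ the diameter of the cell containing $x$ tends to zero. Put
$$D^{(k)}=(D_{t_1},\ldots,D_{t_k})^\top,\qquad \chi(u)=\min\{1,(2-u)_+\},\qquad K=\lceil\log n\rceil .$$

Let $\widehat G$ be an estimator of $G$, nonincreasing in $t$ and with values in $[0,1]$. Inserting it in (2) and (3) gives $\widehat W\in[0,\infty]$ and $\widehat D_t\in[-1,1]$, with the conventions $0/0=0\cdot\infty=0$. The sample mean is $\mathbb P_n$. The sample mean and variance within the cells of $\mathcal P_k$, viewed as functions of $X$, are $\widehat E_k$ and $\widehat{\mathrm{Var}}_k$.

*Step 1: cell weights.* In each cell of $\mathcal P_k$, compute
$$\widehat s_k^{\,2}=\min_{\gamma\in\mathbb R^k}\left\{\widehat{\mathrm{Var}}_k\big(\widehat W\wedge k-\gamma^\top\widehat D^{(k)}\big)+\frac{1+\|\gamma\|^2}{k}\right\},\qquad \widehat r_k^{\,2}=\widehat E_k(\widehat W-k)_+^2 .\tag{5}$$
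Let $\widehat\gamma_k$ be the minimizer and set $\widehat w_k=\chi(\widehat r_k)/(\widehat s_k+\widehat r_k)^2$. A cell with $\widehat r_k\ge2$ is thus discarded.

*Step 2: pilot estimators.* With $\widetilde\pi=\{1-\widehat E_K(\widehat W\wedge K)\}_+$, let
$$\widetilde\theta\in\arg\min_{\theta\in\Theta}\mathbb P_n\frac{\{\widetilde\pi-\pi(X;\theta)\}^2}{1+\widehat s_K^{\,2}},\qquad \widetilde I=\mathbb P_n\frac{\dot\pi\dot\pi^\top}{\max\{\widehat s_K^{\,2},\pi(1-\pi)\}}\bigg|_{\theta=\widetilde\theta}.$$

*Step 3: one equation per level.* With $\widehat g_k=\widehat E_k\dot\pi(X;\widetilde\theta)$, let
$$\widehat\Psi_k(\theta)=\mathbb P_n\,\widehat w_k\widehat g_k\big\{1-\widehat W+\widehat\gamma_k^\top\widehat D^{(k)}-\pi(X;\theta)\big\},\qquad \widehat I_k=\mathbb P_n\,\widehat w_k\widehat g_k\widehat g_k^\top .$$

*Step 4: choice of level.* Let $\widehat e_k$ be the smallest eigenvalue of $\widetilde I^{-1}\widehat I_k$. Put $\widehat c_k=\chi\{2(1-\widehat e_k)/\epsilon\}$ for $k<K$, $\widehat c_K=1$, and
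$$\widehat\alpha_k=\widehat c_k\prod_{j<k}(1-\widehat c_j),\qquad \widehat\Psi=\sum_{k\le K}\widehat\alpha_k\widehat\Psi_k .$$
The estimator $\widehat\theta$ is a zero of $\widehat\Psi$ in $\Theta$ nearest to $\widetilde\theta$. If there is no zero, or if $\widetilde I$ is singular, set $\widehat\theta=\widetilde\theta$.

At a fixed level, every cell with infinite variance is eventually discarded. This cannot be guaranteed at a growing level. The growing level $K$ therefore serves only for the pilot. Step 4 is a continuous version of stopping at the first level that captures nearly all the information.

### 3.2 Variable selection

We combine the adaptive lasso of Zou (2006) with the quadratic approximation of Wang and Leng (2007). For a set $\mathcal J$ of penalized coordinates, define
$$\widehat\theta_\lambda=\arg\min_{\theta\in\mathbb R^p}\Big\{n(\theta-\widehat\theta)^\top\widetilde I(\theta-\widehat\theta)+\lambda\sum_{j\in\mathcal J}|\theta_j|/|\widehat\theta_j|\Big\}.\tag{6}$$

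## 4 Asymptotic results

### 4.1 Consistency

**Assumption 1** *(The cure regression model).*

1. The set $\Theta$ is compact and $\theta_0$ is an interior point. The map $\theta\mapsto\pi(x;\theta)\in(0,1)$ is continuously differentiable, and $E\sup_\theta\|\dot\pi\|^2/\{\pi(1-\pi)\}<\infty$.
2. For $\theta\ne\theta_0$, $\Pr\{X\in\mathcal R,\ \pi(X;\theta)\ne\pi(X;\theta_0)\}>0$.

**Assumption 2** *(Follow-up).* For $P_X$-almost every $x\in\mathcal R$:

1. follow-up is sufficient at $x$;
2. $m$ is $P_X$-integrable over some neighbourhood of $x$.

**Assumption 3** *(Uniform convergence).* For some $a>0$,
$$\delta_n=\sup_{t,x}|\widehat G(t\mid x)-G(t\mid x)|=O_P(n^{-a}).$$
Here and below, $x$ ranges over a set of probability one.

Nothing is assumed about the latency outside $\mathcal R$. If (1) holds on the whole covariate space, then $m$ is bounded and Assumption 2 holds.

Assumption 2.1 holds under the usual identification condition that follow-up is sufficient everywhere. It is also automatic if, given $X=x$, the censoring time has a bounded density and the latency has a density that is continuous and positive on $(0,\tau(x))$ and zero beyond, with $\tau(x)\le\infty$. Indeed, insufficient follow-up then forces $m(x)=\infty$. Assumption 2.2 holds if $X$ takes finitely many values, or if $m$ is upper semicontinuous as a map into $[0,\infty]$.

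For logit and probit models, Assumption 1.1 requires only $E\|X\|^2<\infty$. Under Assumption 2, both Assumption 1.2 and the nonsingularity of $I$ then hold if the restriction of $P_X$ to $\mathcal R$ is not concentrated on a hyperplane.

**Theorem 4.1.** *Under Assumptions 1–3, $\widetilde\theta\to\theta_0$ and $\widetilde I\to I$ in probability.*

### 4.2 Asymptotic normality

We write $1_A$ for $1\{X\in A\}$, and $\widehat f$ for a function $f$ with $\widehat G$ in place of $G$.

**Assumption 4** *(I.I.D. representation).* For each Borel set $A$ with $E(1_AW^2)<\infty$, we have $\mathbb P_n1_A(\widehat W-W)^2=o_P(1)$. Moreover, for $f=1_AW$ and for each $f=1_AD_t$, there is a centred, square-integrable $\mu_f(O)$ such that
$$\mathbb P_n(\widehat f-f)=\mathbb P_n\mu_f+o_P(n^{-1/2}).$$

We say that $\widehat G$ is *of likelihood type* if $\mu_f=-\Pi f$, where $\Pi$ is the orthogonal projection onto a closed subspace of
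$$\mathcal N=\{f(O)\in L_2:E(f\mid T,X)=0\}.$$
This is the familiar effect of estimating a censoring model efficiently (Robins and Rotnitzky, 1992). The next lemma gives sufficient conditions that do not involve a lower bound on $G$.

**Lemma 4.2.** *Suppose that $\delta_n=O_P(n^{-1/2})$ and*
$$\sup_{t,x}\big|\widehat G(t\mid x)-G(t\mid x)-\mathbb P_n\zeta_{t,x}\big|=o_P(n^{-1/2}),\tag{7}$$
*where the $\zeta_{t,x}(O)$ are jointly measurable, centred, and have a square-integrable envelope. Then Assumptions 3 and 4 hold.*

*Let $\mathcal Q$ be a linear space of square-integrable functions $q(C,X)$ with $E(q\mid X)=0$, and let $\mathcal T$ be the closure of $\{E(q\mid O):q\in\mathcal Q\}$. If, in addition, $\zeta_{t,x}\in\mathcal T$ and*
$$E(\zeta_{t,x}q)=\dot G_q(t\mid x):=E(1\{C\ge t\}q\mid X=x)\qquad\text{for all }q\in\mathcal Q,\tag{8}$$
*then $\widehat G$ is of likelihood type.*

Proposition 7.4 verifies all these conditions for Cox's model, including censoring that does not depend on $X$.

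To state regularity we need parametric submodels. A *path* $P_\eta$ with direction $u\in\mathbb R^p$ keeps $P_X$ and $G$ fixed, has cure probability $\pi(x;\theta_0+\eta u)$, and multiplies the latency law by $1+\eta\nu(t,x)$. Here $\nu$ is bounded and $E\{\nu(T_0,X)\mid X\}=0$. Assumption 2 is preserved for small $\eta$. An estimator $\check\theta$ is *regular* if $\sqrt n(\check\theta-\theta_0-hu/\sqrt n)$ has the same limit law under $P_{h/\sqrt n}$ for all paths and all $h$.

**Theorem 4.3.** *Let Assumptions 1–4 hold and let $I$ be nonsingular. Then there is a centred, square-integrable $\varphi(O)$ such that*
$$\widehat\theta-\theta_0=\mathbb P_n\varphi+o_P(n^{-1/2}),\qquad \sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N_p(0,V),\qquad V=E\varphi\varphi^\top .$$
*If $\widehat G$ is of likelihood type, then $\widehat\theta$ is regular and*
$$I^{-1}\preceq V\preceq(1-\epsilon)^{-1}I^{-1}.$$
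*In particular, for the Cox estimator of Section 7.2, all conclusions follow from Assumptions 1 and 2 and the nonsingularity of $I$.*

In the likelihood-type case, Wald intervals based on $\{(1-\epsilon)n\widetilde I\}^{-1}$ therefore have at least their nominal asymptotic level. No bootstrap is needed.

### 4.3 Optimality

**Theorem 4.4.** *Let Assumption 1.1 hold. Suppose that $c,u\in\mathbb R^p$ and $v>0$ satisfy $(c^\top u)^2>v\,u^\top Iu$. Then there is a path with direction $u$ such that, for every estimator $\check\theta$ and every $z>0$,*
$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}P_{h/\sqrt n}\Big\{\sqrt n\,\big|c^\top(\check\theta-\theta_0-hu/\sqrt n)\big|>z\Big\}\ge\Pr\{|N(0,v)|>z\}.$$

If $I$ is nonsingular, the choice $u=I^{-1}c$ allows every $v<c^\top I^{-1}c$. If $I$ is singular, a null vector $u=c$ allows every $v$, so no regular estimator exists. Under Assumptions 1 and 2 and Cox censoring, *a regular estimator thus exists if and only if $I$ is nonsingular*.

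The next result shows that $\epsilon>0$ and Assumption 2.2 are needed by every method, even when $G$ is known.

**Theorem 4.5.** *Let $X$ be uniform on $(0,1)$, let the cure model be logistic with intercept and slope, and let $C$ be standard exponential and independent of $X$. Let $\check\theta$ be any estimator.*

1. *Suppose that $\check\theta$ is regular with limit $N(0,I^{-1})$ at every law with bounded latency. Then there is a law satisfying Assumptions 1 and 2, with $I$ nonsingular, at which $\sqrt n(\check\theta-\theta_0)$ is not bounded in probability.*
2. *Let $\rho_n$ be any positive sequence tending to zero. Then there is a law satisfying Assumptions 1 and 2.1, with $\mathcal R=(0,1)$ and $I$ nonsingular, at which $(\check\theta-\theta_0)/\rho_n$ is not bounded in probability.*

### 4.4 Oracle properties for the adaptive lasso

Let $\mathcal A$ consist of the unpenalized coordinates and those with $\theta_{0,j}\ne0$.

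**Theorem 4.6.** *Let the conditions of Theorem 4.3 hold with $\widehat G$ of likelihood type, and let $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. With probability tending to one, the penalized coordinates at which $\widehat\theta_\lambda$ vanishes are exactly those outside $\mathcal A$. Moreover, $\sqrt n(\widehat\theta_\lambda-\theta_0)_{\mathcal A}$ has a centred normal limit with variance at most $(1-\epsilon)^{-1}(I_{\mathcal{AA}})^{-1}$.*

## 5 Examples

In both examples $X$ is standard normal, the cure model is logistic with intercept and slope, and $C$ is independent of $X$.

*Example 1.* The censoring time is standard exponential and the latency is exponential with rate $e^X$. Follow-up is sufficient everywhere. We have $m(x)=e^x/(e^x-1)$ for $x>0$, and $m(x)=\infty$ otherwise.

*Example 2.* The censoring time is uniform on $(0,1)$ and the latency is uniform on $(0,\tau(X))$. The unknown function $\tau$ is positive and continuous, and takes values on both sides of one. Then $\mathcal R=\{\tau<1\}$, on which $m=-\log(1-\tau)/\tau$. Follow-up is insufficient on $\{\tau>1\}$.

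Theorem 4.3 applies to both examples. For comparison, let $\widehat\theta_{BP}$ be the estimator of Burke and Patilea (2021), with the Kaplan–Meier estimator of $G$ and their default weight function $\omega\equiv1$.

**Proposition 5.1.** *In Example 1, $n^\eta\|\widehat\theta_{BP}-\theta_0\|\to\infty$ in probability for every $\eta>0$. In Example 2, $\widehat\theta_{BP}$ is inconsistent.*

## 6 Discussion

Inference on a parametric cure probability needs good follow-up only on part of the covariate space, and that part need not be known. The price of not knowing it is a loss of efficiency that can be made arbitrarily small but cannot be removed.

Like other IPCW methods, ours needs a correct censoring model. Assumptions 3 and 4 ask somewhat more of $\widehat G$ than those of Burke and Patilea, since they involve a rate, the whole time axis and the variables $D_t$. We have not verified them for kernel estimators. Assumption 2.1 excludes a latency that extends beyond a terminal atom of the censoring law.

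The results are asymptotic and are not uniform over all latency laws. In Example 2 the second moment of the weights diverges only logarithmically, so the screening may need very large samples. We have not studied finite-sample performance.

## 7 Appendix

### 7.1 Proofs

Let $E_k$ and $\mathrm{Var}_k$ be the conditional mean and variance given the cell of $\mathcal P_k$ that contains $X$. Dropping a hat from a quantity of Section 3.1 gives its population version, computed with $G$, $\theta_0$ and $I$. In particular, $w_k=0$ on cells where $r_k=\infty$.

The cells generate the Borel $\sigma$-field. By the dominated martingale convergence theorem,
$$f_k\to f\text{ a.s.},\quad E\sup_k|f_k|<\infty\qquad\Longrightarrow\qquad E_kf_k\to E(f\mid X)\text{ a.s.}\tag{9}$$

The first lemma adapts classical hazard calculations (Efron and Johnstone, 1990; van der Vaart, 1991). For $L\ge1$, define $\sigma_L^2$ as $\sigma^2$ with $1/G$ replaced by $\min(L,1/G)$. It increases from $\pi(1-\pi)$ to $\sigma^2$ as $L$ grows.

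**Lemma 7.1.**

(a) *There is a function $a_L(T,X)$, bounded by $2L$, such that, with $\ell_L=E(a_L\mid O)$,*
$$E(a_L\mid X)=0,\qquad E(Ba_L\mid X)=\sigma_L^2,\qquad E(\ell_L^2\mid X)\le\sigma_L^2 .$$

(b) *On $\{\sigma^2<\infty\}$ there is a function $\ell(O)$ with $E(\ell\mid T,X)=B-\pi$ and $E(\ell^2\mid X)=\sigma^2$. On the same set,*
$$\inf_{k,\ \gamma\in\mathbb Q^k}\mathrm{Var}(W-\gamma^\top D^{(k)}\mid X)\le\sigma^2 .$$

**Proof.** Condition on $X=x$ and drop $x$ from the notation. On $(0,\infty)$, let
$$M(dt)=1\{T\in dt\}-1\{T\ge t\}F(dt)/S(t-).$$
For bounded $b$ and $b'$, the martingale isometry reads
$$E\Big(\int b\,dM\int b'\,dM\Big)=\int bb'(S/S_-)\,dF .$$
Since $d(1/S)=dF/(SS_-)$, direct evaluation gives $B-\pi=-\int(\pi/S)\,dM$. Put
$$b_L=-\frac\pi S\min(L,1/G),\qquad a_L=\int b_L\,dM,\qquad \ell_L=\int_{(0,C]}b_L\,dM .$$
Then $|a_L|\le L+L(1-\pi)$, and $\ell_L$ is a function of $O$. The difference $a_L-\ell_L$ vanishes if $\Delta=1$, and has mean zero given $C$ and $T>C$. Hence $\ell_L=E(a_L\mid O)$. The isometry gives $E(Ba_L)=\sigma_L^2$ and $E\ell_L^2=\int b_L^2G(S/S_-)\,dF\le\sigma_L^2$. This proves (a).

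Now let $\sigma^2<\infty$, so that follow-up is sufficient and $EW^2<\infty$. The sequence $\ell_L$ is constant for $L\ge1/G(Y)$. Call its limit $\ell$. By the isometry, $\ell_L\to\ell$ in $L_2$, $E\ell^2=\sigma^2$, and $E(\ell_L\mid T)=\int Gb_L\,dM\to B-\pi$ in $L_2$.

It follows that $f=1-W-\pi-\ell$ satisfies $E(f\mid T)=0$. Write $f=\Delta f_1(Y)+(1-\Delta)f_0(Y)$. Conditioning on $T=\infty$, which has positive probability, shows that $f_0(C)$ is centred and square-integrable. Conditioning on $T=t<\infty$ then gives
$$G(t)f_1(t)=-E[f_0(C)1\{C<t\}]=E[f_0(C)1\{C\ge t\}].$$
Thus $f=E\{f_0(C)\mid O\}$. The variables $1\{C\ge t_j\}-G(t_j)$ span a dense subspace of the centred square-integrable functions of $C$. Taking conditional expectations given $O$, we see that $f$ lies in the closed span of the $D_{t_j}$. So $1-W-\pi+\gamma^\top D^{(k)}$ can be made arbitrarily close to $\ell$ in $L_2$. ∎

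**Lemma 7.2.** *Under Assumptions 1.1 and 2, $s_k^2\to\sigma^2$ and $w_k\to1/\sigma^2$ a.s. If $I$ is nonsingular, then $\liminf_k e_k\ge1$.*

**Proof.** Let $A$ be a cell with $E(1_AW^2)<\infty$. By (9), $r_k\to0$ a.s. on $A$. Fix $j$ and $\gamma\in\mathbb Q^j$. Using $\gamma$, padded with zeros, in the population version of (5) and applying (9) gives
$$\limsup_k s_k^2\le\mathrm{Var}(W-\gamma^\top D^{(j)}\mid X)\quad\text{a.s. on }A.$$
There are countably many triples $(A,j,\gamma)$. By Assumption 2.2, the cells $A$ cover $\mathcal R$ up to a null set. Lemma 7.1(b) now gives $\limsup_k s_k^2\le\sigma^2$ a.s. on $\mathcal R$.

For the lower bound, let $T'=T$ if $G(T\mid X)>0$ and $T'=\infty$ otherwise. Primes denote quantities built from $T'$. This change leaves $O$ unaltered, and $E(W\mid T',X)=1-B'$. On $\mathcal R$ we have $T'=T$ by Assumption 2.1. Off $\mathcal R$ we have $\sigma'^2\ge\pi^2(1-\pi)m=\infty$. Hence $\sigma'^2=\sigma^2$ a.s.

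Apply Lemma 7.1(a) to $T'$. Since $E(\ell_L'\mid X)=0$ and $E(\ell_L'D_t\mid X)=E(a_L'D_t\mid X)=0$, the Cauchy–Schwarz inequality gives
$$s_k^2\,E_k\ell_L'^2\ge\big[E_k\{\ell_L'(W\wedge k)\}\big]^2 .$$
By (9), the right side tends to $\{E(a_L'W\mid X)\}^2=\sigma_L'^4$, while $\lim_kE_k\ell_L'^2\le\sigma_L'^2$. Thus $\liminf_ks_k^2\ge\sigma_L'^2$. Letting $L\to\infty$ proves that $s_k^2\to\sigma^2$. The limit of $w_k$ follows, using $r_k\to0$ on $\mathcal R$ and $w_k\le s_k^{-2}$ off $\mathcal R$.

Finally, $g_k\to\dot\pi$ a.s. By Fatou's lemma, $\liminf u_k^\top I_ku_k\ge u^\top Iu$ along any subsequence on which $u_k\to u$. Compactness of the unit sphere gives the last claim. ∎

**Lemma 7.3.** *Let Assumption 1.1 hold. Each path is differentiable in quadratic mean, with score $\dot\ell=E(a\mid O)$ for a function $a(T,X)$ satisfying*
$$E(a\mid X)=0,\qquad E(Ba\mid X)=u^\top\dot\pi .\tag{10}$$
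*For each $u$, $\inf_\nu E\dot\ell^2\le u^\top Iu$. If $I$ is nonsingular, the efficient influence function relative to the paths is $\phi=I^{-1}\dot\pi\ell/\sigma^2$, taken as zero where $\sigma^2=\infty$.*

**Proof.** By Lemma 7.6 of van der Vaart (1998), the law of $(T,C,X)$ is differentiable in quadratic mean along the path, with score
$$a=\frac{(B-\pi)u^\top\dot\pi}{\pi(1-\pi)}+(1-B)\nu(T,X).$$
Such differentiability passes to the law of $O$, with score $E(a\mid O)$ (Bickel et al., 1993, Proposition A.5.5).

Conversely, every $a(T,X)$ satisfying (10) has the displayed form, with $\nu=a-E(a\mid B=0,X)$. Take $a=u^\top\dot\pi\,a_L/\sigma_L^2$ on $\Omega_L=\{|u^\top\dot\pi|\le L\pi(1-\pi)\}$, and $\nu=0$ elsewhere. Then $|\nu|\le4L^2$, and dominated convergence gives
$$E\dot\ell^2\le E\frac{(u^\top\dot\pi)^2}{\sigma_L^2}+E\frac{1_{\Omega_L^c}(u^\top\dot\pi)^2}{\pi(1-\pi)}\longrightarrow u^\top Iu\qquad(L\to\infty).$$

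Lemma 7.1(b) and (10) give $E\phi\phi^\top=I^{-1}$ and $E\phi\dot\ell=u$. So $\phi$ is a gradient. It lies in the closure of the linear space of scores, because $E(\dot\ell-u^\top I\phi)^2=E\dot\ell^2-u^\top Iu$ can be made arbitrarily small. ∎

**Proof of Theorem 4.1.** The map $y\mapsto\min(1/y,k)$ is $k^2$-Lipschitz, and $\widehat G$ is nonincreasing. Hence
$$|\widehat W\wedge k-W\wedge k|\le k^2\delta_n,\qquad|\widehat D_t-D_t|\le(1+2W)\delta_n .\tag{11}$$
Note that $EW\le1$. Let $f$ be a coordinate of $(W\wedge K,D^{(K)})$ or a product of two coordinates, so that $|f|\le K^2$. Then
$$\mathbb P_n|\widehat E_K\widehat f-E_Kf|\le\mathbb P_n|\widehat f-f|+\sum_{A\in\mathcal P_K}|\mathbb P_n1_A(f-E_Kf)| .$$
The first term is $O_P(K^3\delta_n)$, uniformly in $f$. The second has mean at most $K^2n^{-1/2}\sum_AP_X(A)^{1/2}\le K^{5/2}n^{-1/2}$.

There are $O(K^2)$ such functions $f$. Comparison with $\gamma=0$ shows that $\|\widehat\gamma_K\|^2$ and $\|\gamma_K\|^2$ are at most $K^3$. Therefore $\mathbb P_n|\widehat s_K^{\,2}-s_K^2|$ is $O_P(\delta_n+n^{-1/2})$ times a fixed power of $K$, which is $o_P(1)$.

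Put $\widehat v=1/(1+\widehat s_K^{\,2})$ and $v_0=1/(1+\sigma^2)$. Lemma 7.2, (9) and Markov's inequality give
$$\mathbb P_n|\widehat v-v_0|=o_P(1),\qquad\mathbb P_n|\widetilde\pi-1+E(W\mid X)|=o_P(1).\tag{12}$$
Almost surely, $v_0>0$ exactly on $\mathcal R$, where $1-E(W\mid X)=\pi$. By (12) and the uniform law of large numbers, the pilot criterion converges uniformly to $E[v_0\{\pi(X;\theta_0)-\pi(X;\theta)\}^2]$. This limit is continuous and vanishes only at $\theta_0$. Hence $\widetilde\theta\to\theta_0$.

Next, $\widetilde I=\mathbb P_nH(X,\widetilde\theta,\widehat v)$, where $H=\dot\pi\dot\pi^\top/\max\{1/v-1,\pi(1-\pi)\}$. This function is continuous in $(\theta,v)\in\Theta\times[0,1]$ and has an integrable envelope $\bar H$. Let $\omega_\eta(x)$ be its modulus of continuity. If $\|\widetilde\theta-\theta_0\|\le\eta$, then
$$\|\widetilde I-\mathbb P_nH(X,\theta_0,v_0)\|\le\mathbb P_n\omega_\eta+2\,\mathbb P_n\bar H1\{|\widehat v-v_0|>\eta\}.$$
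The last term is $o_P(1)$, by (12) and truncation of $\bar H$. Also $E\omega_\eta\to0$ as $\eta\to0$, and $EH(X,\theta_0,v_0)=I$. ∎

**Proof of Lemma 4.2.** Let $\kappa(O)$ be integrable, and let $\bar t$ be either $Y$ or a constant. We claim that
$$\mathbb P_n\kappa\,(\widehat G-G)(\bar t\mid X)=\mathbb P_n\mu^\kappa+o_P(n^{-1/2}),\qquad\mu^\kappa(o)=E\{\kappa(O)\zeta_{\bar t,X}(o)\}.\tag{13}$$
For bounded $\kappa$, (7) reduces the left side to a V-statistic with a square-integrable kernel. Its Hoeffding projection is $\mathbb P_n\mu^\kappa$, and the remainder is $O_P(1/n)$.

For general $\kappa$, consider the part $\kappa'=\kappa1\{|\kappa|>L\}$. It contributes at most $\delta_n\mathbb P_n|\kappa'|$ on the left. On the right, it contributes a centred term with standard deviation at most a constant times $n^{-1/2}E|\kappa'|$. Letting $L\to\infty$ proves (13).

If $E(1_AW^2)<\infty$, then $\max_i1_A(X_i)W_i=o_P(\sqrt n)$. Hence $\widehat G(Y_i\mid X_i)/G(Y_i\mid X_i)\to1$ in probability, uniformly over the uncensored observations in $A$. Uniformly over the observations in $A$, therefore,
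$$\widehat W-W=-W^2(\widehat G-G)(Y\mid X)\{1+o_P(1)\}=W\,o_P(1).$$
This gives $\mathbb P_n1_A(\widehat W-W)^2=o_P(1)$. Up to terms $o_P(n^{-1/2})$, it also gives
$$\begin{aligned}\mathbb P_n1_A(\widehat W-W)&=-\mathbb P_n1_AW^2(\widehat G-G)(Y\mid X),\\ \mathbb P_n1_A(\widehat D_t-D_t)&=-\mathbb P_n1_A(1-1\{Y<t\}W)(\widehat G-G)(t\mid X)\\&\quad-\mathbb P_n1_AG(t\mid X)1\{Y<t\}W^2(\widehat G-G)(Y\mid X).\end{aligned}\tag{14}$$
Assumption 4 now follows from (13).

For the second part, note that $E(q\mid O)$ equals $q(Y,X)$ if $\Delta=0$ and $W\dot G_q(Y\mid X)$ if $\Delta=1$. Averaging over $C$ shows that $\mathcal T\subset\mathcal N$. By Fubini's theorem and (8), $\mu_f\in\mathcal T$, and $E(\mu_fq)$ is the right side of (14) with $E$ in place of $\mathbb P_n$ and $\dot G_q$ in place of $\widehat G-G$.

For $f=1_AW$, this expression equals $-E(fq)$. The same holds for $f=1_AD_t$, because
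$$E(1\{Y\ge t\}q\mid X)=S(t-\mid X)\dot G_q(t\mid X)=E(1-1\{Y<t\}W\mid X)\,\dot G_q(t\mid X),$$
where all three terms vanish if $G(t\mid X)=0$. Thus $f+\mu_f$ is orthogonal to $\mathcal T$, that is, $\mu_f=-\Pi f$. ∎

**Proof of Theorem 4.3.**

*Fixed levels.* Fix $k$ and a cell $A\in\mathcal P_k$ of positive probability. By (11), the law of large numbers and strict convexity in (5), $\widehat s_k\to s_k$ and $\widehat\gamma_k\to\gamma_k$ in probability on $A$. By Theorem 4.1, $\widehat g_k\to g_k$.

Call $A$ *good* if $E(1_AW^2)<\infty$. On a good cell, Assumption 4 gives $\widehat r_k\to r_k$ and so $\widehat w_k\to w_k$. On any other cell, for every $L$,
$$\widehat r_k^{\,2}\ge\widehat E_k(\widehat W\wedge L-k)_+^2\longrightarrow E_k(W\wedge L-k)_+^2 ,$$
and the limit exceeds $4$ for large $L$. There $\widehat w_k=0=w_k$ with probability tending to one. Consequently $\widehat I_k\to I_k$, $\widehat e_k\to e_k$ and $\widehat\alpha_k\to\alpha_k$.

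*The level stays bounded.* By Lemma 7.2, there is a $k^*$ with $e_{k^*}>1-\epsilon/2$. With probability tending to one, $\widehat c_{k^*}=1$, and then $\widehat\alpha_k=0$ for all $k>k^*$. Moreover, $\sum_{k\le k^*}\alpha_k=1$, and $\alpha_k>0$ implies $e_k>1-\epsilon$. Hence
$$J:=\sum_{k\le k^*}\alpha_kI_k\succeq(1-\epsilon)I .\tag{15}$$

*Linearization.* A good cell lies in $\mathcal R$ up to a null set. On it, $E(W\mid T,X)=1-B$ by Assumption 2.1. By Assumption 4, $\mathbb P_n1_A(1-\widehat W-\pi)$ and $\mathbb P_n1_A\widehat D_t$ are therefore averages of centred square-integrable variables, up to $o_P(n^{-1/2})$.

With probability tending to one, $\widehat\Psi(\theta_0)$ is a linear combination of a fixed finite set of these terms, with convergent coefficients. Thus
$$\widehat\Psi(\theta_0)=\mathbb P_n(\psi+\mu)+o_P(n^{-1/2}),\qquad\psi=\sum_{k\le k^*}\alpha_k\psi_k,\qquad\psi_k=w_kg_k(1-W+\gamma_k^\top D^{(k)}-\pi),$$
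where $\mu$ is the corresponding combination of the $\mu_f$.

Put $\bar g=\sum_k\alpha_kw_kg_k$, a bounded function of $X$. The Jacobian of $\widehat\Psi$ converges uniformly in probability to $-E\{\bar g\,\dot\pi(X;\theta)^\top\}$, which is continuous and equals $-J$ at $\theta_0$. So, with probability tending to one, $\theta\mapsto\theta+J^{-1}\widehat\Psi(\theta)$ maps a small fixed ball around $\theta_0$ into itself and has Lipschitz constant at most $1/2$.

Its fixed point is the only zero of $\widehat\Psi$ in the ball, and lies within $2\|J^{-1}\widehat\Psi(\theta_0)\|=O_P(n^{-1/2})$ of $\theta_0$. Since $\widetilde\theta\to\theta_0$, this zero is $\widehat\theta$ with probability tending to one. A Taylor expansion gives the representation, with $\varphi=J^{-1}(\psi+\mu)$.

*Variance.* On a good cell, the law of total variance and the triangle inequality give
$$E_k(1-W+\gamma_k^\top D^{(k)}-\pi)^2\le\mathrm{Var}_k(W-\gamma_k^\top D^{(k)})\le(s_k+r_k)^2 .$$
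Since $w_k(s_k+r_k)^2\le1$, we get $E\psi_k\psi_k^\top\preceq I_k$. By convexity, $E\psi\psi^\top\preceq J$.

If $\widehat G$ is of likelihood type, then $\mu=-\Pi\psi$, because $\Pi$ annihilates functions of $X$. Removing a projection does not increase the variance. Hence, by (15), $V\preceq J^{-1}\preceq(1-\epsilon)^{-1}I^{-1}$.

*Regularity.* In the same case, $E(\varphi\mid T,X)=J^{-1}\bar g(B-\pi)$. By (10), $E\varphi\dot\ell=J^{-1}E(\bar g\dot\pi^\top)u=u$ along every path. Le Cam's third lemma gives regularity. Finally, $\varphi$ is a gradient, so Lemma 7.3 gives $V\succeq E\phi\phi^\top=I^{-1}$. ∎

**Proof of Theorem 4.4.** By Lemma 7.3, some path with direction $u$ has information $i=E\dot\ell^2<(c^\top u)^2/v$. If $i>0$, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the left side below by $\Pr\{|N(0,(c^\top u)^2/i)|>z\}$.

If $i=0$, the laws of the sample under $P_{h/\sqrt n}$ and $P_0$ merge in total variation for each $h$. Take $N$ values of $h$ spaced more than $2z/|c^\top u|$ apart. The events that the error is at most $z$ are then disjoint, so the left side is at least $1-1/N$. ∎

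**Proof of Theorem 4.5.**

*Part 1.* Fix $\theta_0$. Let $T_0=1$ when $X\le1/2$, and let $T_0$ have law $\Gamma$ on $\{1,2,\ldots\}$ when $X>1/2$. For every $\Gamma$, the function $m$ is constant on each half of $(0,1)$ and finite on the first. So Assumptions 1 and 2 hold and $I$ is nonsingular.

Suppose that $\check\theta$ is root-$n$ consistent for every $\Gamma$. The laws $\Gamma$ form a complete space under total variation, and this space is then covered by the closed sets
$$\mathcal E_N=\big\{\Gamma:P_\Gamma(\sqrt n\|\check\theta-\theta_0\|\le N)\ge3/4\text{ for all }n\ge N\big\}.$$
By Baire's theorem, some $\mathcal E_N$ has an interior point $\Gamma$. We may take $\Gamma$ to have finite support. At this law $\check\theta$ is efficient, so $\check\theta-\theta_0=\mathbb P_n\phi+o_P(n^{-1/2})$, by Lemma 7.3 and Lemma 25.23 of van der Vaart (1998).

Fix $h>0$. Let $\Gamma_n$ mix $\Gamma$ with the point mass at $n$, giving the latter weight $h/\sqrt n$. Then $\Gamma_n\in\mathcal E_N$ for large $n$. Moving the new mass from $n$ to $\infty$ changes the law of the sample by at most $ne^{-n}$ in total variation. After this move, one observation has density $1+hn^{-1/2}\dot\ell_*$ with respect to $P_\Gamma$, where
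$$\dot\ell_*=1\{X>1/2\}\,E\{(B-\pi)/\pi\mid O\}$$
is bounded. By Le Cam's third lemma, $\sqrt n(\check\theta-\theta_0)\rightsquigarrow N(hb,I^{-1})$ under $\Gamma_n$, with
$$b=E\phi\dot\ell_*=I^{-1}E\big[1\{X>1/2\}(1-\pi)\dot\pi/\sigma^2\big].$$
The intercept coordinate of the last expectation is positive, so $b\ne0$. For large $h$, this contradicts $\Gamma_n\in\mathcal E_N$.

*Part 2.* Let $T_0=\tau(X)$ for a measurable $\tau:(0,1)\to\{1,2,\ldots\}$. Then $m=e^\tau$ is finite everywhere, Assumptions 1 and 2.1 hold, and $I$ is nonsingular. Modulo null sets, these maps form a complete space under the distance $\Pr\{\tau(X)\ne\tau'(X)\}$. Let $\theta$ range over a closed ball in the interior of $\Theta$.

If the assertion fails, the pairs $(\theta,\tau)$ are covered by the closed sets
$$\mathcal E_N=\big\{(\theta,\tau):P_{\theta,\tau}(\|\check\theta-\theta\|\le N\rho_n)\ge3/4\text{ for all }n\ge N\big\}.$$
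Some $\mathcal E_N$ has an interior point $(\theta,\tau)$ with $\theta$ interior to the ball. Obtain $\theta'$ by adding a small $\eta>0$ to the intercept, so that $(\theta',\tau)\in\mathcal E_N$. Put
$$\varrho(x)=1-\frac{1-\pi(x;\theta')}{1-\pi(x;\theta)}\in(0,\eta].$$

In each interval $((i-1)/j,i/j)$, choose a subinterval whose length is the integral of $\varrho$ over that interval. Let $H_j$ be their union. Then $1_{H_j}\to\varrho$ weak-$*$ in $L_\infty$. Let $\tau_j=j$ on $H_j$ and $\tau_j=\tau$ elsewhere. Since $H_j$ has measure at most $\eta$, all pairs $(\theta,\tau_j)$ belong to $\mathcal E_N$ if $\eta$ is small.

Fix $n\ge N$ and an event determined by the sample. Up to an error $ne^{-j}$, its probability under $(\theta,\tau_j)$ is unchanged if we set $T=\infty$ on $H_j$. It then has the form
$$\sum_{\mathcal S\subset\{1,\ldots,n\}}\int\prod_{i\in\mathcal S}1_{H_j}(x_i)\prod_{i\notin\mathcal S}\{1-1_{H_j}(x_i)\}\,\kappa_{\mathcal S}(x_1,\ldots,x_n)\,dx,$$
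with bounded functions $\kappa_{\mathcal S}$ that do not depend on $j$. As $j\to\infty$, this converges to the same expression with $\varrho$ in place of $1_{H_j}$. That is clear for product functions $\kappa_{\mathcal S}$, and follows in general by $L_1$ approximation.

In the limit, $T=\tau(x)$ with conditional probability $\{1-\varrho(x)\}\{1-\pi(x;\theta)\}=1-\pi(x;\theta')$, and $T=\infty$ otherwise. The limit is therefore the probability of the event under $(\theta',\tau)$. Under that law, the events $\{\|\check\theta-\theta\|\le N\rho_n\}$ and $\{\|\check\theta-\theta'\|\le N\rho_n\}$ thus both have probability at least $3/4$. They are disjoint for large $n$, a contradiction. ∎

**Proof of Theorem 4.6.** Let $\bar\theta$ minimize (6) subject to $\theta_{\mathcal A^c}=0$. Its optimality conditions give $n\{\widetilde I(\bar\theta-\widehat\theta)\}_{\mathcal A}=O_P(\lambda)$. Hence
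$$\sqrt n(\bar\theta-\theta_0)_{\mathcal A}=(I_{\mathcal{AA}})^{-1}\{I\sqrt n(\widehat\theta-\theta_0)\}_{\mathcal A}+o_P(1).$$
For $j\notin\mathcal A$, the $j$th derivative of the quadratic term at $\bar\theta$ is $O_P(\sqrt n)$, whereas $\lambda/(\sqrt n|\widehat\theta_j|)\to\infty$ in probability. With probability tending to one, $\bar\theta$ therefore satisfies all the optimality conditions of the strictly convex problem (6), and equals $\widehat\theta_\lambda$. Its consistency gives the claim on selection. The limit variance is $(I_{\mathcal{AA}})^{-1}(IVI)_{\mathcal{AA}}(I_{\mathcal{AA}})^{-1}$, and $IVI\preceq(1-\epsilon)^{-1}I$. ∎

**Proof of Proposition 5.1.** Let $\Delta_{[j]}$ be the indicator attached to the $j$th largest observed time. When $\widehat\theta_{BP}$ is interior to $\Theta$, its intercept score equation reads
$$\mathbb P_n\pi(X;\widehat\theta_{BP})=1-\mathbb P_n\widehat W=\widehat S_\infty:=\prod_{j=1}^n(1-\Delta_{[j]}/j).\tag{16}$$
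The right side is the last value of the Kaplan–Meier curve of $T$ (Satten and Datta, 2001). In Example 2, $\widehat S_\infty\to\Pr(T>1)>E\pi$ (Stute and Wang, 1993), which rules out consistency.

In Example 1, it suffices to prove that $\Pr(\|\widehat\theta_{BP}-\theta_0\|\le n^{-3\eta})\to0$ for each $\eta\in(0,1/6)$. By (16), outside an event of vanishing probability, this inequality places $\log\widehat S_\infty$ in a nonrandom interval of length $n^{-\eta}/2$.

Given the observed times, the $\Delta_i$ are independent Bernoulli variables with odds $\lambda_T(Y_i)$, where $\lambda_T$ is the marginal hazard of $T$. This hazard is bounded above. For some $c_\eta>0$,
$$\lambda_T(t)\ge E\{(1-\pi)e^X\exp(-te^X)\}\ge c_\eta e^{-\eta t/4}.$$
With probability tending to one, $\max_iY_i\le2\log n$. Each $\Delta_i$ then takes each of its two values with conditional probability at least a constant times $n^{-\eta/2}$.

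For $2\le j\le n^\eta$, the two values of $\log(1-\Delta_{[j]}/j)$ differ by at least $n^{-\eta}$. Let $Q(\xi)$ be the largest probability that $\xi$ gives to an interval of length $n^{-\eta}/2$. The Kolmogorov–Rogozin inequality states that $Q(\sum\xi_j)\le\text{const}\cdot[\sum\{1-Q(\xi_j)\}]^{-1/2}$ for independent $\xi_j$. Applied conditionally, it bounds the probability in question by $O(n^{-\eta/4})$. ∎

### 7.2 Uniform convergence and iid representation: Cox's model

Let $G(t\mid x)=\exp\{-R(x)\Lambda(t)\}$, where $R(x)=\exp\{\beta^\top z(x)\}$. The function $\Lambda$ is continuous with values in $[0,\infty]$. The vector $Z=z(X)$ is bounded with nonsingular covariance matrix, or is absent. Let $\widehat\beta$ and $\widehat\Lambda$ be the partial likelihood and Breslow estimators, with the censorings treated as events. Put
$$\widehat G(t\mid x)=\exp\{-e^{\widehat\beta^\top z(x)}\widehat\Lambda(t-)\}\,1\{t\le\max_iY_i\}.$$

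**Proposition 7.4.** *If $\pi>0$ a.s., this estimator satisfies all the conditions of Lemma 4.2, whatever the latency law.*

**Proof.** Write $R=R(X)$, and let $\lesssim$ denote an inequality up to a constant. Define
$$M^C(t)=1\{Y\le t,\Delta=0\}-R\Lambda(Y\wedge t),\qquad y(t)=E(R1\{Y\ge t\}),\qquad\bar z(t)=\frac{E(ZR1\{Y\ge t\})}{y(t)}.$$
Let $U=\int(Z-\bar z)\,dM^C$ and $\Sigma=EUU^\top$, which is nonsingular. For $\Lambda(t)<\infty$, put
$$\xi_{t,x}=R(x)\left[\int_0^t\frac{dM^C}{y}+\int_0^t\{z(x)-\bar z\}^\top d\Lambda\ \Sigma^{-1}U\right],\qquad\zeta_{t,x}=-G(t\mid x)\xi_{t,x}.$$
For $\Lambda(t)=\infty$, put $\zeta_{t,x}=0$.

*Compact intervals.* We use the results of Andersen and Gill (1982, Sections 3 and 4), after the time change $t\mapsto\Lambda(t)$. Since $Z$ is bounded, $\widehat\beta-\beta=\Sigma^{-1}\mathbb P_nU+o_P(n^{-1/2})$ without truncation of the time axis. For each $t_0$ with $\Lambda(t_0)<\infty$, their expansion of Breslow's estimator gives
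$$d_n(t,x):=e^{\widehat\beta^\top z(x)}\widehat\Lambda(t-)-R(x)\Lambda(t)=\mathbb P_n\xi_{t,x}+o_P(n^{-1/2}),$$
uniformly in $x$ and $t\le t_0$. This proves (7) on $[0,t_0]$.

*The tail.* Let $\rho>0$ be the essential infimum of $R$, and put $v(t)=\rho\Lambda(t)$. Restrict attention to $x$ with $R(x)\ge\rho$, so that $G(t\mid x)\le e^{-v(t)}$. Cured subjects stay at risk until they are censored, so
$$\Pr(Y\ge t)\ge E\big[\pi1\{R\le5\rho/4\}\big]e^{-5v(t)/4}.\tag{17}$$

Let $\widehat\Lambda_\beta$ be Breslow's estimator computed with the true $\beta$. Consider the martingales
$$\mathbb P_n\int_0^t\frac{dM^C}{y}\qquad\text{and}\qquad\widehat\Lambda_\beta(t)-\Lambda(t\wedge\max_iY_i).$$
A binomial variable $N$ satisfies $E(1\{N>0\}/N)\le2/EN$. With (17), this shows that both martingales have variance $\lesssim n^{-1}e^{5v(t)/4}$.

Apply Doob's inequality on $\{v\le j\}$ for $j=1,2,\ldots$. Since $\sum_je^{-3j/2}e^{5j/4}<\infty$, both martingales are $O_P(n^{-1/2})e^{3v(t)/4}$ uniformly in $t$. Also, $|\log(\widehat\Lambda/\widehat\Lambda_\beta)|\lesssim\|\widehat\beta-\beta\|$ wherever these estimators are nonzero. Hence, uniformly in $t$ and $x$,
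$$|d_n(t,x)|1\{t\le\max_iY_i\}+|\mathbb P_n\xi_{t,x}|=O_P(n^{-1/2})e^{3v(t)/4}.\tag{18}$$

Choose $t_n^*$ with $e^{v(t_n^*)}=n^{3/5}$. By (17), $t_n^*\le\max_iY_i$ with probability tending to one. By (18), $d_n=o_P(1)$ uniformly on $[0,t_n^*]$. On that interval, therefore,
$$|\widehat G-G|=O_P(n^{-1/2})e^{-v(t)/4}.$$
Beyond $t_n^*$, monotonicity shows that $G$ and $\widehat G$ are both $O_P(n^{-3/5})$. Thus $\delta_n=O_P(n^{-1/2})$.

By (18), $|\mathbb P_n\zeta_{t,x}|=O_P(n^{-1/2})e^{-v(t)/4}$ for all $t$. These $O_P$ terms do not depend on $t_0$, so letting $v(t_0)\to\infty$ gives (7).

*The envelope.* By (17), $|\int_0^tdM^C/y|\lesssim e^{5v(t\wedge Y)/4}$. Also $\|U\|\lesssim1+v(Y)$. Hence $|\zeta_{t,x}|\lesssim e^{v(Y)/4}$. This is square-integrable, because $v(Y)\le R\Lambda(C)$ and $R\Lambda(C)$ is standard exponential.

*Condition (8).* Let $\mathcal Q$ consist of the functions
$$q=\kappa(C,X)-R\int_0^C\kappa(s,X)\,d\Lambda(s),\qquad\kappa(s,x)=b(s)+c^\top z(x),$$
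with $b$ bounded. Then $E(q\mid O)=\int\kappa\,dM^C$, and each $\zeta_{t,x}$ has this form. Moreover,
$$\dot G_q(t\mid x)=-G(t\mid x)R(x)\int_0^t\kappa(s,x)\,d\Lambda(s).$$
The martingale isometry gives
$$E\Big(q\int_0^t\frac{dM^C}{y}\Big)=\int_0^t(b+c^\top\bar z)\,d\Lambda,\qquad E(qU)=\Sigma c .$$
Hence $E(\xi_{t,x}q)=R(x)\int_0^t\kappa(s,x)\,d\Lambda(s)$, which is (8). ∎
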